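\documentclass{lmcs}

\keywords{Temporal Logic, Operator Precedence Languages, First-Order Completeness, Kamp's Theorem}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{wasysym}

\newcommand*{\nxt}{\ocircle}
\newcommand*{\bck}{\circleddash}
\newcommand*{\Un}[2]{\mathbin{\mathcal{U}^{#1}_{#2}}}
\newcommand*{\Si}[2]{\mathbin{\mathcal{S}^{#1}_{#2}}}
\newcommand*{\Child}{\operatorname{\mathsf{Child}}}
\newcommand*{\Parent}{\operatorname{\mathsf{Parent}}}
\newcommand*{\Anc}{\operatorname{\mathsf{Anc}}}
\newcommand*{\Des}{\operatorname{\mathsf{Des}}}
\newcommand*{\tp}{\operatorname{tp}}
\newcommand*{\ini}{\mathit{in}}
\newcommand*{\out}{\mathit{out}}
\newcommand*{\sd}{\mathbin{\triangle}}
\newcommand*{\lcall}{\mathbf{call}}
\newcommand*{\lret}{\mathbf{ret}}

\begin{document}

\title[A Short Proof of the FO-Completeness of POTL]
{First-Order Completeness of POTL: A Short Self-Contained Proof}
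\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
POTL is a temporal logic for Operator Precedence Languages, designed to specify
procedural programs with exceptions. Chiari, Mandrioli and Pradella showed that,
for a fixed precedence matrix, it is as expressive as first-order logic with one
free variable. Their proof for finite words is a reduction to Marx's completeness
theorem for Conditional XPath, and their later proof for $\omega$-words adds a
further composition argument. We give one short proof for both cases, whose only
external ingredient is the textbook theory of Ehrenfeucht--Fra\"iss\'e games.
Its core is a subset construction for automata whose state never increases.
Instead of the usual set of states, we store its symmetric difference with a set
that the logic already defines, and the new automaton again has a
non-increasing state.
\end{abstract}

\maketitle

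\section{Introduction}
\label{sec:intro}

A model checker can only verify the requirements that its specification language
can state. For linear-time logics, the usual test of adequacy is equivalence with
First-Order Logic (FO). LTL passes it by Kamp's theorem~\cite{Kam68}, but cannot
describe the nesting of procedure calls. CaRet~\cite{AEM04} and the FO-complete
logic NWTL~\cite{AAB08} address this by matching each call with its return.
Operator Precedence Languages~\cite{Flo63} go further: one position may be matched
with many, as when an exception terminates several procedures.

Chiari, Mandrioli and Pradella introduced Precedence Oriented Temporal Logic
(POTL) for these languages, and proved it equivalent to FO with one free variable
on finite Operator Precedence (OP) words~\cite{CMP19}. They encode words as
unranked ordered trees, translate a tree logic into POTL, and invoke Marx's
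theorem that Conditional XPath is FO-complete~\cite{Mar04,Mar05}. The elimination
of quantifiers takes place entirely inside that theorem. The journal
version~\cite{CMP22} takes the same route, and reaches $\omega$-words through an
additional argument that treats two classes of infinite trees separately.

In this paper we prove the equivalence directly, for an arbitrary fixed precedence
matrix, and for finite and $\omega$-words at once. We assume no expressive
completeness result, not even Kamp's theorem, and no lemma
of~\cite{CMP19,CMP22}. We only use basic facts on first-order types, which are
stated in Section~\ref{sec:types}.

The proof rests on deterministic automata that walk down a branch of a tree, may
evaluate POTL formulas on the way, and never increase their state. Such an
automaton changes state a bounded number of times, so until and since can describe
its runs. A quantifier calls for a subset construction, and the resulting set of
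states may change any number of times. However, we can compare it with a reference
set that is computed from the root and is definable in POTL. As long as the
original automaton keeps its state, both sets receive the same new elements, so
their \emph{difference} can only decay. This observation (Lemma~\ref{lem:concat})
replaces the separation and complementation arguments of earlier proofs. The rest
is an induction on quantifier rank by the classical composition
method~\cite{HT87,MR03}.

Section~\ref{sec:opl} introduces OP words, and Section~\ref{sec:potl} recalls POTL.
Section~\ref{sec:fo} proves the equivalence with FO, and ends by comparing the
proof with earlier work. Section~\ref{sec:concl} concludes.

\section{Operator Precedence Languages}
\label{sec:opl}

Fix a finite set $AP$ of atomic propositions, the alphabet
$\Sigma = \mathcal{P}(AP)$, and a delimiter $\#$. Fix also an \emph{operator
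precedence matrix}, that is, a partial function
$M \colon (\Sigma \cup \{\#\})^2 \to \{\lessdot, \doteq, \gtrdot\}$, which we write
in infix form. As in~\cite{CMP22}, we have $\# \lessdot a$ and $a \gtrdot \#$ for all
$a \in \Sigma$, and $\# \doteq \#$. A word is either finite, of the form
$\# a_1 \dots a_n \#$, or infinite, of the form $\# a_1 a_2 \dots$, with
$a_i \in \Sigma$. Positions are numbered from $0$ and inherit the precedence
relations of their letters. In formulas, $\#$ counts as a proposition that holds
exactly at the delimiters.

\begin{defi}
\label{def:arc}
The \emph{arcs} of a word form the least set of pairs of positions that contains
all pairs $(i,i+1)$ and is closed under the following rule. If $\ell \geq 1$, the
pairs $(c_0,c_1), \dots, (c_\ell,c_{\ell+1})$ are arcs, and
\begin{equation}
\label{eq:chain}
c_0 \lessdot c_1 \doteq \dots \doteq c_\ell \gtrdot c_{\ell+1},
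\end{equation}
then $(c_0,c_{\ell+1})$ is an arc. The \emph{chain relation} $\chi(i,j)$ holds iff
$(i,j)$ is an arc and $j > i+1$. The word is an \emph{OP word} if $M$ is defined on
all its arcs. An arc $(i,j)$ is \emph{downward}, or a $d$-arc, if $i \lessdot j$ or
$i \doteq j$. It is \emph{upward}, or a $u$-arc, if $i \gtrdot j$ or $i \doteq j$.
\end{defi}

This is the usual definition of simple and composed chains, phrased in terms of
positions: $\chi(i,j)$ says that $i$ and $j$ are the two contexts of a chain.

\begin{exa}
\label{ex:word}
Let $\lcall \lessdot \lcall$, $\lcall \doteq \lret$, $\lret \gtrdot \lcall$ and
$\lret \gtrdot \lret$. The word
\[
\#_0 \; \lcall_1 \; \lcall_2 \; \lret_3 \; \lcall_4 \; \lret_5 \;
\lcall_6 \; \lret_7 \; \lret_8 \; \#_9
\]
describes a procedure that makes three calls. Its chain relation consists of
$(1,4)$, $(1,6)$, $(1,8)$ and $(0,9)$.
\end{exa}

Definition~\ref{def:arc} is symmetric. If we reverse a finite OP word, transpose
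$M$, and exchange $\lessdot$ with $\gtrdot$, we get an OP word with the mirrored
arcs, in which downward and upward are swapped. Moreover, whether $(i,j)$ is an arc
depends only on the letters from $i$ to $j$. Hence a statement about a bounded part
of an $\omega$-word can be checked on a prefix closed by $\#$, where the symmetry is
available.

\begin{lem}[Properties of arcs]
\label{lem:arcs}
Let $j > 0$ be a position of an OP word.
\begin{enumerate}
\item \label{it:parent}
Exactly one arc ending in $j$ is downward, and it is the longest arc ending in $j$.
We call its origin $p(j)$, and write $i \sqsubseteq k$ if $i = p^m(k)$ for some
$m \geq 0$.
\item \label{it:interval}
We have $p(j) \sqsubseteq j-1$. Consequently, each set
$\{k \mid i \sqsubseteq k\}$ is an interval starting at $i$.
\item \label{it:chi}
$\chi(i,j)$ holds iff $p(j) \sqsubseteq i$ and there is $k \sqsubseteq j-1$ with
$p(k) = i$ and $i \lessdot k$.
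\item \label{it:mirror}
If $(i,k)$ and $(i,j)$ are arcs and $k < j$, then $i \lessdot k$. In particular, at
most one upward arc leaves each position.
\end{enumerate}
\end{lem}
\begin{proof}
We prove the first three items by induction on $j$. For $0 < c < j$, follow $p$
from $c$ until an arc in the $\lessdot$ relation has been crossed, and let
$\lambda(c)$ be the origin of that arc. It exists because $0 \lessdot k$ for all
$0 < k < j$.

Consider a sequence~\eqref{eq:chain} with $c_{\ell+1} = j$. By induction,
$c_{t-1} = p(c_t)$ for $1 \leq t \leq \ell$, so $c_0 = \lambda(c_\ell)$.
Conversely, if $(c,j)$ is an arc with $c \gtrdot j$, then $c > 0$, and the $p$-path
between $\lambda(c)$ and $c$, followed by $j$, is such a sequence. So $\chi(i,j)$
holds iff $i = \lambda(c)$ for some arc $(c,j)$ with $c \gtrdot j$. Since
$\lambda(c) < c$, the origins of the arcs ending in $j$ are exactly
\[
i_0 = j-1, \quad i_1 = \lambda(i_0), \quad \dots, \quad i_m = \lambda(i_{m-1}),
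\]
where $m$ is the first index for which $i_m \gtrdot j$ fails. As $M$ is defined on
$(i_m,j)$, this arc is downward. This gives~(\ref{it:parent}) and
$p(j) = i_m \sqsubseteq j-1$. It also gives~(\ref{it:chi}), because
$i_1, \dots, i_m$ are the origins of the $\lessdot$-arcs on the $p$-path between
$i_m$ and $j-1$.

The interval property follows, since $i \sqsubset j$ implies
$i \sqsubseteq p(j) \sqsubseteq j-1$. Item~(\ref{it:mirror}) follows from the mirror
image of~(\ref{it:parent}).
\end{proof}

Thus $p$ is the parent function of a tree with root $0$, which is the unranked tree
used in~\cite{CMP19}. We call $j$ a \emph{$p$-child} of $p(j)$.

\section{POTL: Syntax and Semantics}
\label{sec:potl}

With $\mathrm{a}$ ranging over propositions and $t$ over $\{d,u\}$, the formulas of
POTL~\cite{CMP19} are
\begin{align*}
\varphi ::={} & \mathrm{a} \mid \neg\varphi \mid \varphi \lor \varphi
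\mid \nxt^t \varphi \mid \bck^t \varphi
\mid \chi_F^t \varphi \mid \chi_P^t \varphi
\mid \varphi \Un{t}{\chi} \varphi \mid \varphi \Si{t}{\chi} \varphi \\
& \mid \nxt_H^t \varphi \mid \bck_H^t \varphi
\mid \varphi \Un{t}{H} \varphi \mid \varphi \Si{t}{H} \varphi .
\end{align*}
They are evaluated at a position $i$ of an OP word, with the usual meaning for
propositions and Boolean connectives.

\smallskip
\noindent\textbf{Next/back operators.}
Formula $\nxt^t \varphi$ holds at $i$ if $(i,i+1)$ is a $t$-arc and $\varphi$ holds
at $i+1$. Formula $\chi_F^t \varphi$ holds at $i$ if there is a $t$-arc $(i,j)$ with
$\chi(i,j)$ such that $\varphi$ holds at $j$. The operators $\bck^t$ and $\chi_P^t$
follow the same arcs backwards.

\smallskip
\noindent\textbf{Until/since operators.}
Each of these operators comes with a family of paths $i_1 < \dots < i_m$, where
$m \geq 1$. Formula $\varphi \mathbin{\mathcal{U}} \psi$ holds at $i$ if some path
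starting at $i$ satisfies $\psi$ at its last position and $\varphi$ at all the
others. Formula $\varphi \mathbin{\mathcal{S}} \psi$ holds at $i$ if some path ending
at $i$ satisfies $\psi$ at its first position and $\varphi$ at all the others.
The operators $\Un{t}{\chi}$ and $\Si{t}{\chi}$ use \emph{summary paths}, in which
each $i_{r+1}$ is the largest $h \leq i_m$ such that $(i_r,h)$ is a $t$-arc.

\smallskip
\noindent\textbf{Hierarchical operators.}
The \emph{$u$-group} of a position $h$ is $\{k \mid \chi(h,k),\ h \lessdot k\}$, and
its \emph{$d$-group} is $\{k \mid \chi(k,h),\ k \gtrdot h\}$. Formula
$\nxt_H^t \varphi$ (resp.\ $\bck_H^t \varphi$) holds at $i$ if $i$ lies in a
$t$-group in which it has a next (resp.\ previous) element, and that element
satisfies $\varphi$. The operators $\Un{t}{H}$ and $\Si{t}{H}$ use
\emph{hierarchical paths}. Such a path lies in the $t$-group of some $h$, and no $k$
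strictly between two consecutive positions of the path satisfies $\chi(h,k)$ (for
$t = u$) or $\chi(k,h)$ (for $t = d$).

\begin{lem}
\label{lem:paths}
Let $t \in \{d,u\}$. The summary paths of direction $t$ are exactly the paths made
of $t$-arcs. Each position lies in at most one $t$-group, and the hierarchical paths
are exactly the nonempty finite sequences of consecutive elements of a $t$-group.
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:arcs}. Let $(i,h)$ be a step of a path of $t$-arcs that ends in
$j$. We must show that no $t$-arc $(i,h')$ has $h < h' \leq j$. For $t = u$ this
is~(\ref{it:mirror}). For $t = d$ we would have $h \sqsubset h'$
by~(\ref{it:interval}), so $p(h') \geq h > i$, a contradiction.

By~(\ref{it:parent}), $k$ can only lie in the $u$-group of $p(k)$.
By~(\ref{it:mirror}), if $\chi(h,k)$ holds and $k$ precedes an element of the
$u$-group of $h$, then $k$ belongs to that group. This settles $u$-groups. For
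$d$-groups, exchange the roles of (\ref{it:parent}) and~(\ref{it:mirror}).
\end{proof}

\section{First-Order Completeness}
\label{sec:fo}

FO on OP words has equality, the binary relations $<$ and $\chi$, and a monadic
predicate for each proposition. We first translate POTL into FO. For the converse,
we view an OP word as a tree of bounded degree, introduce automata on its branches,
and use them to compute first-order types. Every construction is uniform over all
finite and infinite OP words for the fixed matrix $M$.

\subsection{First-Order Semantics of POTL}

\begin{lem}
\label{lem:easy}
Every POTL formula $\varphi$ is equivalent to an FO formula $\nu_\varphi(x)$ that
uses only three variables.
\end{lem}
\begin{proof}
Precedence relations are Boolean combinations of monadic predicates, so
``$(x,y)$ is a $t$-arc'' is expressed by a formula $A_t(x,y)$. For each family of
paths, let $x \trianglelefteq y$ mean that some path leads from $x$ to $y$. For
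downward summary paths this is $x \sqsubseteq y$, which is equivalent to
\[
x \leq y \land \forall z \big(x < z \leq y \to \exists y\,(x \leq y \land A_d(y,z))\big).
\]
Indeed, this condition is necessary by Lemma~\ref{lem:arcs}(\ref{it:interval}). It is
sufficient because it prevents the iteration of $p$ from $y$ from jumping over $x$.
The mirrored formula works for upward summary paths. For hierarchical paths,
$x \trianglelefteq y$ says that $x \leq y$ and that both lie in the $t$-group of
some $z$.

In all four cases the path from $x$ to $y$ is unique, and it consists of the
positions $z$ with $x \trianglelefteq z \trianglelefteq y$. So
$\varphi \mathbin{\mathcal{U}} \psi$ translates to
\[
\exists y \big(x \trianglelefteq y \land \nu_\psi(y) \land
\forall z\,(x \trianglelefteq z \land z \trianglelefteq y \land z \neq y \to \nu_\varphi(z))\big),
\]
and since is symmetric. Each next or back operator quantifies over a $y$ that is
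joined to $x$ by a suitable arc, or is adjacent to $x$ in a hierarchical order
$\trianglelefteq$. Every auxiliary formula has at most two free variables and three
variables in all, so it can be instantiated by permuting $x$, $y$ and $z$.
\end{proof}

\subsection{OP Words as Trees of Bounded Degree}
\label{sec:trees}

We apply the familiar first-child/next-sibling encoding, but only inside
$u$-groups. Position $0$ has \emph{kind} $0$. A position $j > 0$ with $i = p(j)$ has
\begin{itemize}
\item kind $1$ if $j = i+1$;
\item kind $2$ if it is the first element of the $u$-group of $i$;
\item kind $3$ if it is any other element of that group;
\item kind $4$ if $\chi(i,j)$ and $i \doteq j$.
\end{itemize}
By Lemma~\ref{lem:arcs}(\ref{it:mirror}), a $p$-child of kind $4$ is the last one.
So the kinds of the $p$-children of a position are non-decreasing from left to
right, and only kind $3$ can repeat.

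For $j > 0$, let $j^-$ be the previous element of its $u$-group if $j$ has kind $3$,
and $p(j)$ otherwise. Let $T_w$ be the tree on the positions of $w$ with parent
function $j \mapsto j^-$. From now on, ``child'' without a prefix refers to $T_w$.
We regard $T_w$ as a structure with the strict ancestor order $\prec$, in which each
node has a \emph{label} made of its letter and its kind. By construction,
\emph{distinct children of a node have distinct kinds}. In Example~\ref{ex:word},
the $p$-children $2,4,6,8$ of position $1$ have kinds $1,2,3,4$, and the only
position that changes parent is $6$, with $6^- = 4$.

For $x \preceq y$, let $(x,y] = \{z \mid x \prec z \preceq y\}$. This set is finite,
also in an $\omega$-word. Write $i \leq_H j$ if $i = j$ or $i$ precedes $j$ in a
$u$-group. The branch of $T_w$ that leads to $y$ is obtained from the $p$-path to $y$
by inserting, before each position, its predecessors in its $u$-group. Hence
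$x \preceq y$ iff $x \leq_H z \sqsubseteq y$ for some $z$, and in this case
\begin{equation}
\label{eq:branch}
(x,y] = \{i \mid x <_H i \leq_H z\} \;\cup \bigcup_{z \sqsubset j \sqsubseteq y} \{i \mid i \leq_H j\}.
\end{equation}

\begin{lem}
\label{lem:interp}
The relations $<$ and $\chi$ of $w$ are FO-definable in $T_w$.
\end{lem}
\begin{proof}
By the above description of branches, $i \sqsubset j$ holds iff $i$ has a child
$k \preceq j$ whose kind is not $3$. This defines $\sqsubseteq$, and hence $p$. For
two $p$-children $i',j'$ of the same position, $i' < j'$ holds iff $i'$ has a smaller
kind than $j'$ or $i' \prec j'$. By Lemma~\ref{lem:arcs}(\ref{it:interval}), $i < j$
holds iff $i \sqsubset j$, or there are such $i' < j'$ with $i' \sqsubseteq i$ and
$j' \sqsubseteq j$. Finally, Lemma~\ref{lem:arcs}(\ref{it:chi}) defines $\chi$.
\end{proof}

\begin{lem}
\label{lem:ops}
POTL can express each kind and, for all POTL formulas $\varphi$ and $\psi$, the
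following properties:
\begin{itemize}
\item $\Child \varphi$ at $x$: some child of $x$ satisfies $\varphi$;
\item $\Parent \varphi$ at $y$: $y \neq 0$ and $y^-$ satisfies $\varphi$;
\item $\Anc(\varphi,\psi)$ at $y$: some $x \preceq y$ satisfies $\psi$, with $\varphi$ true throughout $(x,y]$;
\item $\Des(\varphi,\psi)$ at $x$: some $y \succeq x$ satisfies $\psi$, with $\varphi$ true throughout $(x,y]$.
\end{itemize}
\end{lem}
\begin{proof}
The formulas $\bck^d \top$, $\bck_H^u \top$, $\top \Un{u}{H} \top$ and
$\chi_P^d \top$ say that the kind is in $\{1\}$, $\{3\}$, $\{2,3\}$ and $\{2,3,4\}$,
respectively. Their Boolean combinations give all kinds.

Let ${\downarrow}\varphi := \nxt^d \varphi \lor \chi_F^d \varphi$, which says that
some $p$-child satisfies $\varphi$. Let
$\hat\varphi := \varphi \land \neg(\top \Si{u}{H} \neg\varphi)$, which holds at $j$
iff $\varphi$ holds at all $i \leq_H j$. Put
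\begin{align*}
\Child \varphi &:= \nxt_H^u \varphi \lor {\downarrow}(\varphi \land \neg {\bck_H^u} \top), \\
\Parent \varphi &:= \bck_H^u \varphi \lor \big(\neg {\bck_H^u} \top \land (\bck^d \varphi \lor \chi_P^d \varphi)\big), \\
\Anc(\varphi,\psi) &:= \hat\varphi \Si{d}{\chi} \big(\psi \lor (\varphi \Si{u}{H} \psi)\big), \\
\Des(\varphi,\psi) &:= \theta \lor \nxt_H^u \big(\varphi \Un{u}{H} (\varphi \land \theta)\big),
\quad \text{where } \theta := \psi \lor {\downarrow}\big(\hat\varphi \Un{d}{\chi} (\hat\varphi \land \psi)\big).
\end{align*}
The first two formulas restate the definition of $j^-$. The last two
restate~\eqref{eq:branch}, by Lemma~\ref{lem:paths}: the hierarchical operator checks
the part between $x$ and $z$, and the summary operator checks the part between $z$
and $y$.
\end{proof}

\subsection{Descending Automata}
\label{sec:automata}

Let $c$ assign, to each position of each OP word, a value in a fixed finite set. We
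call $c$ \emph{definable} if, for every value $b$, some POTL formula $[c = b]$ holds
exactly where $c$ takes the value $b$. For a set-valued map, it is enough to express
the membership of each element. Labels are definable, and so is every function of
finitely many definable maps. If $c$ is definable then, by Lemma~\ref{lem:ops}, so
are $y \mapsto \{c(z) \mid z^- = y\}$ and $y \mapsto c(y^-)$. Maps that refer to
$y^-$ take a fresh dummy value at $y = 0$.

\begin{defi}
\label{def:automaton}
A \emph{descending automaton} consists of a set of states $Q = \{1,\dots,m\}$, a
finite set $V$ of outputs, and three definable maps that assign to each position $y$
\[
\ini_y \in Q, \qquad \delta_y \colon Q \to Q, \qquad \out_y \colon Q \to V,
\]
such that $\delta_y(q) \leq q$ for all $y$ and $q$. For $x \preceq y$, the state
$\rho(x,y)$ reached at $y$ by the run started at $x$ is given by
\[
\rho(x,x) = \ini_x, \qquad \rho(x,y) = \delta_y(\rho(x,y^-)) \quad \text{for } x \prec y.
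\]
The automaton \emph{computes} the map $R(x,y) = \out_y(\rho(x,y))$.
\end{defi}

By changing the output, we see that $\rho$ and every function of $R$ are also
computed by descending automata. Our first lemma says that POTL can quantify over
either end of a run.

\begin{lem}[Projection]
\label{lem:proj}
Let $R$ be computed by a descending automaton, and let $c$ be definable. Then the
following maps are definable:
\[
y \mapsto \{(c(x), R(x,y)) \mid x \preceq y\}, \qquad
x \mapsto \{(R(x,y), c(y)) \mid y \succeq x\}.
\]
\end{lem}
\begin{proof}
Fix a value $b$ of $c$ and an output $v$. Define $\alpha_q$ by downward induction on
$q$, and $\beta_q$ by upward induction on $q$:
\begin{align*}
\alpha_q &:= \Anc\Big([\delta(q) = q],\ \big([\ini = q] \land [c = b]\big)
  \lor \bigvee_{r > q} \big([\delta(r) = q] \land \Parent \alpha_r\big)\Big), \\
\beta_q &:= \Des\Big([\delta(q) = q],\ \big([\out(q) = v] \land [c = b]\big)
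  \lor \bigvee_{r < q} \Child\big([\delta(q) = r] \land \beta_r\big)\Big).
\end{align*}
A run is in state $q$ at $y$ iff, at some $z \preceq y$, it starts in $q$ or enters
$q$ from a larger state, and all transitions in $(z,y]$ fix $q$. By induction,
$\alpha_q$ holds at $y$ iff $\rho(x,y) = q$ for some $x \preceq y$ with $c(x) = b$.

Likewise, a run that is in state $q$ at $x$ keeps this state up to some
$z \succeq x$, and then either ends or moves to a child of $z$ in a smaller state. By
induction, $\beta_q$ holds at $x$ iff the automaton, placed at $x$ in state $q$,
outputs $v$ at some $y \succeq x$ with $c(y) = b$.

So $\bigvee_q (\alpha_q \land [\out(q) = v])$ says that $(b,v)$ belongs to the first
set, and $\bigvee_q ([\ini = q] \land \beta_q)$ says that $(v,b)$ belongs to the
second.
\end{proof}

The next lemma quantifies over a position between the two ends. It is the main step
of the proof, and the following example shows its idea.

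\begin{exa}
Let $a$ and $b$ be two letters. Consider the property ``$(x,y]$ contains an $a$ with
no later $b$''. As $y$ moves down a branch, its truth value may change any number of
times. The same property of $(0,y]$ depends on $y$ alone, and is definable. The two
properties agree from the first $a$ or $b$ after $x$ onwards, and before that point
neither of them changes. So the bit that tells whether they \emph{differ} changes at
most once.
\end{exa}

\begin{lem}[Concatenation]
\label{lem:concat}
Let $R$ be computed by a descending automaton, and let $c$ be definable. Then a
descending automaton computes
\[
R'(x,y) = \{(R(x,z^-),\, c(z),\, R(z,y)) \mid z \in (x,y]\}.
\]
\end{lem}
\begin{proof}
Take an automaton for $R$, with the notation of Definition~\ref{def:automaton}. Let
$c$ take values in $B$, and let $P = V \times B \times Q$. For $x \preceq y$ and
$q \in Q$, define two subsets of $P$:
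\begin{align*}
S(x,y) &= \{(R(x,z^-),\, c(z),\, \rho(z,y)) \mid z \in (x,y]\}, \\
G_q(y) &= \{(\out_{z^-}(q),\, c(z),\, \rho(z,y)) \mid z \in (0,y]\}.
\end{align*}
The first is what the ordinary subset construction would store: applying $\out_y$ to
its third components gives $R'(x,y)$. The second is the reference set. It is
definable, by Lemma~\ref{lem:proj} applied to $\rho$ and to
$z \mapsto (\out_{z^-}(q), c(z))$, after discarding the dummy entry for $z = 0$.

Both sets obey the same update rule. For $y \neq 0$ and $X \subseteq P$, put
\[
g_y(v,b,r) = (v,b,\delta_y(r)), \qquad
N_y^q(X) = g_y(X) \cup \{(\out_{y^-}(q),\, c(y),\, \ini_y)\}.
\]
By separating the term $z = y$ from the others, we get
\begin{align}
G_q(y) &= N_y^q(G_q(y^-)) && \text{for all } q \in Q, \label{eq:G} \\
S(x,y) &= N_y^q(S(x,y^-)) && \text{for } x \prec y \text{ and } q = \rho(x,y^-). \label{eq:S}
\end{align}
Let $\sd$ denote symmetric difference. An element of $N_y^q(X) \setminus N_y^q(Y)$
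is not the added triple, so it is the image under $g_y$ of an element of
$X \setminus Y$. Hence
\begin{equation}
\label{eq:diff}
N_y^q(X) \sd N_y^q(Y) \subseteq g_y(X \sd Y).
\end{equation}

The states of the new automaton are the pairs $(q,D)$ with $q \in Q$ and
$D \subseteq P$. At $x$ it starts in $(\ini_x, G_{\ini_x}(x))$. Its transition at $0$
is the identity, and at $y \neq 0$ it maps $(q,D)$ to $(q',D')$, where
\[
q' = \delta_y(q), \qquad D' = N_y^q\big(D \sd G_q(y^-)\big) \sd G_{q'}(y).
\]
These maps are definable. Since $S(x,x) = \emptyset$, induction with~\eqref{eq:S}
shows that the run started at $x$ reaches $y$ in the state
\[
\big(q,\ S(x,y) \sd G_q(y)\big), \qquad \text{where } q = \rho(x,y).
\]
So a definable output map can recover $S(x,y)$, as $D \sd G_q(y)$, and then
$R'(x,y)$.

It remains to order the states. Let $\|D\| = \sum_{(v,b,r) \in D} r$. Number the
states in increasing lexicographic order of $(q, \|D\|)$, breaking ties arbitrarily.
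A transition with $q' < q$ decreases the state. If $q' = q$, then \eqref{eq:G}
and~\eqref{eq:diff} give $D' \subseteq g_y(D)$, so
\[
\|D'\| \;\leq\; \|g_y(D)\| \;\leq \sum_{(v,b,r) \in D} \delta_y(r) \;\leq\; \|D\|.
\]
If all three inequalities are equalities, the last one shows that $g_y$ fixes each
element of $D$. The first one then gives $D' = D$, because all summands are
positive. Thus every transition either decreases the state or leaves it unchanged.
\end{proof}

\subsection{Translation of First-Order Logic}
\label{sec:types}

We consider structures over the signature of $T_w$, extended with a monadic predicate
for \emph{marked} elements. They may be empty or infinite. The \emph{$k$-type}
$\tp_k(A)$ is the set of sentences of quantifier rank at most $k$ that hold in $A$.
For $a \in A$, the type $\tp_k(A,a)$ is defined in the same way from formulas with
one free variable. We use the following textbook facts on finite relational
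signatures~\cite[Chapter~3]{Lib04}.
\begin{itemize}
\item For each $k$ there are finitely many $k$-types, and $\tp_0(A)$ is the same for all $A$.
\item $\tp_{k+1}(A)$ and the set $\{\tp_k(A,a) \mid a \in A\}$ determine each other.
\item Two structures, possibly with one distinguished element each, have the same
$k$-type iff Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game on them.
\end{itemize}

Let $A \cdot B$ be the disjoint union of $A$ and $B$, in which we also set
$a \prec b$ for all marked $a \in A$ and all $b \in B$. This product is associative.
Let $A^\circ$ be $A$ with its marks erased.

\begin{lem}[Composition]
\label{lem:comp}
The $k$-types of $A$ and $B$ determine those of $A \cdot B$ and $A^\circ$. The same
holds when an element of one of the factors is distinguished.
\end{lem}
\begin{proof}
Duplicator answers each move in the corresponding factor, following her winning
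strategy for that factor. Relations between different factors depend only on the
marks, which these strategies preserve. Erasing marks leaves a winning strategy
winning.
\end{proof}

We cut $T_w$ into pieces. The \emph{forest} $F(x)$ is the substructure on
$\{z \mid x \prec z\}$, with no marks. For $x \preceq y$, the \emph{context} $C(x,y)$
is the substructure on $F(x) \setminus F(y)$, with the elements of $(x,y]$ marked.
Let $\langle z \rangle$ be the single labeled node $z$, marked. The elements of
$C(x,y)$ that are ancestors of a given node of $F(y)$ are exactly the marked ones.
Therefore
\begin{align}
F(x) &= \big(C(x,y) \cdot F(y)\big)^\circ && \text{for } x \preceq y, \label{eq:F} \\
C(x,y) &= C(x,z^-) \cdot C(z^-,z) \cdot C(z,y) && \text{for } z \in (x,y]. \label{eq:C}
\end{align}
We need four maps that record the types of these pieces:
\begin{align*}
f_k(x) &= \tp_k(F(x)), & R_k(x,y) &= \tp_k(C(x,y)), \\
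d_k(y) &= \{\tp_k(F(y),z) \mid z^- = y\}, & c_k(z) &= \tp_k(C(z^-,z)).
\end{align*}

\begin{lem}
\label{lem:local}
If $f_k$ is definable, then so are $d_k$ and $c_k$.
\end{lem}
\begin{proof}
Let $e(y)$ be the set of pairs $(\text{label of } z, f_k(z))$, where $z$ ranges over
the children of $y$. The map $e$ is definable, and $e(y)$ has one entry for each
child, because children have distinct kinds. The forest $F(y)$ is the product, in any
order, of the subtrees $(\langle z \rangle \cdot F(z))^\circ$ rooted at these
children. The context $C(y,z)$ of a child $z$ is obtained from this product by
deleting the factor of $z$ and appending $\langle z \rangle$ at the end. By
Lemma~\ref{lem:comp}, $d_k(y)$ is a function of $e(y)$, and $c_k(z)$ is a function of
$e(z^-)$ and the label of $z$.
\end{proof}

\begin{lem}
\label{lem:main}
For every $k$, the map $f_k$ is definable, and $R_k$ is computed by a descending
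automaton.
\end{lem}
\begin{proof}
For $k = 0$ both maps are constant. Assume the claim for $k$.

The type $f_{k+1}(x)$ is determined by the set of types $\tp_k(F(x),z)$ with
$z \in F(x)$. These $z$ are exactly the children of the nodes $y \succeq x$. For a
child $z$ of such a $y$, equation~\eqref{eq:F} and Lemma~\ref{lem:comp} show that
$\tp_k(F(x),z)$ is determined by $R_k(x,y)$ and $\tp_k(F(y),z)$. So $f_{k+1}(x)$ is a
function of
\[
\{(R_k(x,y),\, d_k(y)) \mid y \succeq x\},
\]
which is definable by Lemmas~\ref{lem:local} and~\ref{lem:proj}. Thus $f_{k+1}$ is
definable and, by Lemma~\ref{lem:local} again, so is $c_{k+1}$.

The type $R_{k+1}(x,y)$ is determined by the set of types $\tp_k(C(x,y),a)$ with
$a \in C(x,y)$. The contexts $C(z^-,z)$ with $z \in (x,y]$ partition $C(x,y)$. For
$a \in C(z^-,z)$, equation~\eqref{eq:C} and Lemma~\ref{lem:comp} show that
$\tp_k(C(x,y),a)$ is determined by $R_k(x,z^-)$, $\tp_k(C(z^-,z),a)$ and $R_k(z,y)$.
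As $a$ ranges over $C(z^-,z)$, the set of middle terms is determined by $c_{k+1}(z)$.
So $R_{k+1}(x,y)$ is a function of
\[
\{(R_k(x,z^-),\, c_{k+1}(z),\, R_k(z,y)) \mid z \in (x,y]\},
\]
which a descending automaton computes by Lemma~\ref{lem:concat}.
\end{proof}

\begin{thm}
\label{thm:main}
For every finite set $AP$ and every precedence matrix $M$, POTL $=$ FO with one free
variable, both on finite OP words and on OP $\omega$-words. In each direction, one
translation serves for both kinds of words.
\end{thm}
\begin{proof}
$[\subseteq]$ This is Lemma~\ref{lem:easy}.

$[\supseteq]$ Let $\varphi(x)$ be an FO formula on OP words. By
Lemma~\ref{lem:interp}, it is equivalent to a formula $\varphi'(x)$ on $T_w$. For a
position $y$, the structure
\[
\langle 0 \rangle \cdot C(0,y) \cdot F(y)
\]
is $T_w$ with exactly the nodes $z \preceq y$ marked. So $w \models \varphi(y)$ iff
this structure satisfies the FO sentence ``the $\prec$-greatest marked element
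satisfies $\varphi'$''. Let $k$ be the quantifier rank of this sentence. By
Lemma~\ref{lem:comp}, its truth is a function of the label of $0$, of $R_k(0,y)$, and
of $f_k(y)$. The last of these is definable by Lemma~\ref{lem:main}. The first two
are definable as maps of $y$ by Lemmas~\ref{lem:main} and~\ref{lem:proj}: take $c$ to
be the label, and select the only pair whose kind is $0$. Hence the truth value of
$\varphi(y)$ is definable in POTL.
\end{proof}

The proof also yields two consequences stated in~\cite{CMP19}. Both hold for a fixed
matrix, on finite and infinite OP words.

\begin{cor}
\label{cor:subset}
Every FO formula with one free variable is equivalent to a POTL formula whose
temporal operators are among $\nxt^d$, $\bck^d$, $\chi_F^d$, $\chi_P^d$,
$\Un{d}{\chi}$, $\Si{d}{\chi}$, $\nxt_H^u$, $\bck_H^u$, $\Un{u}{H}$ and $\Si{u}{H}$.
\end{cor}

\begin{cor}
\label{cor:three}
Every FO formula with one free variable is equivalent to one that uses only three
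variables.
\end{cor}

Corollary~\ref{cor:subset} holds because temporal operators enter our translation
only through Lemma~\ref{lem:ops}. Corollary~\ref{cor:three} follows from
Theorem~\ref{thm:main} and Lemma~\ref{lem:easy}.

\subsection{Comparison with the state of the art}
\label{sec:comparison}

\subsubsection{Proofs on OP words and trees}
Theorem~\ref{thm:main} is due to Chiari, Mandrioli and Pradella~\cite{CMP19,CMP22}.
So are the tree defined by $p$ and the idea of navigating it with downward summary
and upward hierarchical operators. Lemma~\ref{lem:easy} is a shorter form of their
translation into FO. Our encoding of bounded degree, similar in spirit to the one
used for nested words in~\cite{AAB08}, avoids their case analysis for the sibling
modalities.

The main saving is that Sections~\ref{sec:automata} and~\ref{sec:types} replace both
Marx's theorem and the separate treatment of $\omega$-words. The statement that these
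sections establish on trees is a form of Schlingloff's theorem~\cite{Sch92}. Our
contribution is its proof. Marx~\cite{Mar05} works with path expressions, for which
composition is immediate and closure under complement is the hard part. Descending
automata are deterministic, so complement is immediate, and the work moves to
Lemma~\ref{lem:concat}. Cutting a tree along a branch and composing the types of the
pieces is the method of Hafer and Thomas~\cite{HT87} and of Moller and
Rabinovich~\cite{MR03}.

\subsubsection{Proofs on words, and related automata}
Describing an interval by boundedly many phases, each checked by a temporal formula,
goes back to Gabbay, Pnueli, Shelah and Stavi~\cite{GPSS80}. It underlies
Rabinovich's proof of Kamp's theorem~\cite{Rab14} and the recent proof for finite
words by ten Cate and Gastin~\cite{tCG26}. Both concern linear orders, and both must
show that their existential normal forms are closed under complement.

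Automata with ordered states are classical~\cite{BF80}, and Lemma~\ref{lem:proj} is
the usual state-by-state translation of such automata into temporal logic
(cf.~\cite{LT00}). Benerecetti et al.~\cite{BDM26} characterize FO on infinite trees
by two-way linear hesitant automata, relying on Schlingloff's theorem for the link
with FO. The idea of comparing a run on an infix with precomputed runs that start
earlier appears in the tape construction for infix queries~\cite{Boj09}. We are not
aware of an earlier use of the symmetric difference to preserve the order of states,
as in Lemma~\ref{lem:concat}.

\section{Conclusions}
\label{sec:concl}

We derived the FO-completeness of POTL from two closure properties of descending
automata. Infinite words needed no separate argument, because a run only visits the
finitely many nodes between a position and one of its descendants.
Sections~\ref{sec:automata} and~\ref{sec:types} use nothing about $T_w$ except that
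each node has finitely many ancestors, that siblings carry distinct labels from a
finite set, and that the four operators of Lemma~\ref{lem:ops} are available. On
trees with a single branch, they therefore also prove Kamp's theorem for LTL with
past operators on finite and $\omega$-words. Each quantifier costs a subset
construction, and we claim no improvement in the size of the translation.

\end{document}
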